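# A Short Proof of the Childcare Waitlist Equilibrium

Claude

*Autonomous unpublished manuscript*

A childcare center can hold a long waitlist and still have empty slots, because it spends time on offers to families who no longer want them. Zhong, Li, and Veeraraghavan (2026) model this effect and prove two theorems about the probability that an offer is accepted. The first treats a waitlist cleared only by offers. The second treats a congested waitlist that the center also verifies, and shows that the equilibrium is unique and improves with the frequency of verification.

We give short proofs of both theorems, in the same steady-state models and under the same assumptions. We fix the acceptance probability and solve for the parameter that produces it. In the verification model, the required frequency is an increasing linear function divided by a positive decreasing one, and the whole theorem can be read from this ratio without differentiation. The same coordinates give a square-root formula for the optimal frequency.

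**Key Words:** Childcare operations; Phantom listings; Waitlist verification; Fixed points

## 1. Introduction

A name on a childcare waitlist may outlive the need that put it there. The family finds another arrangement, the listing stays, and the center discovers the change only after holding a slot open for a reply. Zhong, Li, and Veeraraghavan (2026), henceforth ZLV, call such entries *phantom listings*. They show that phantoms allow long waits and vacancies to persist together, and they propose regular verification of the list as a remedy.

Their analysis has to resolve a feedback loop. Waiting lowers the probability $\alpha$ that an offer is accepted, while $\alpha$ determines how fast the list moves. ZLV's Theorem 1 resolves the loop without verification. Their Theorem 2 resolves it when the list is verified at frequency $\nu$. We regard the second as the main theorem, since it supports the policy recommendation and has the longer proof. We prove both, together with the phantom paradox itself.

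The original proof of Theorem 2 eliminates the queue lengths to obtain an implicit equation for the waiting time. It signs two partial derivatives, checks boundary values, and applies the implicit function theorem. Further arguments then establish the monotonicity of $\alpha$, its value at $\nu=0$, and its limit as $\nu\to\infty$.

These steps become unnecessary when the question is reversed: *how often must the center verify to attain a given $\alpha$?* Capacity then determines the offer rate, the flow of active families determines the wait, and the total flow determines $\nu$. Each of the three equations is linear in the one new unknown that it introduces.

### 1.1. Main Findings

First, we obtain the verification theorem from a single formula (Theorem 2). Under ZLV's standing assumptions of wait-dependent acceptance, sufficient demand, and a request rate below the maximum offer rate, the balance equations reduce to

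$$
\nu=\frac{\rho\,(\alpha-\bar\alpha)}{\phi\,(1-\alpha)\,\omega(\alpha)} .
$$

Here $\rho,\phi>0$ and $\bar\alpha\in(0,1)$ are constants, and $\omega$ is an explicit positive decreasing function. The right side rises from $0$ to $\infty$ on $[\bar\alpha,1)$. This one observation gives existence, uniqueness, both monotonicity claims, and both endpoint values.

Second, we treat the model without verification by solving for the impatience rate (Theorem 1). The original argument here is already brief, so the gain is smaller. Our version also yields the stability dichotomy that ZLV prove in a separate lemma. The underlying clearance rate follows from the ordinary strong law of large numbers, which replaces their renewal-reward and martingale calculations.

Third, under the assumptions of Theorem 2, we write the optimal verification frequency in closed form (Proposition 3). ZLV establish its uniqueness, the threshold at which it becomes positive, and its comparative statics. The formula recovers all three.

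No result of ZLV is used in our proofs. We do adopt their modeling assumptions, namely an exponential wait in §3 and steady-state balance equations in §4. Like theirs, our theorems concern these models and make no claim about the exact stationary law of the underlying queue.

### 1.2. Related Literature

**Childcare Waitlists.** The models and the qualitative conclusions below are due to ZLV, whose proofs are the only earlier ones we know. Two of their later arguments are close to ours. To optimize verification, they use the enrollment rate as a coordinate, with their Theorem 2 justifying the change of variable. To study mixed-age classrooms, they solve the first fixed-point equation for capacity. Our contribution is to show that a change of variable, made at the outset, proves Theorem 2 itself.

**Abandonment and Ticket Queues.** Zenios (1999) analyzes transplant lists with reneging and randomized allocation. In the overloaded fluid model of Whitt (2006), capacity fixes throughput, and the wait is recovered by inverting the patience distribution. Our function $\omega$ plays the same role. Unobserved departures are the subject of the ticket-queue literature (Jennings and Pender 2016), including models in which calling an absent customer takes time (Hanukov, Hassoun, and Musicant 2021).

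**Inversion and Sample-Path Methods.** Solving a fixed-point equation for its parameter is a standard device. Hassin and Ravner (2026), for example, apply it to an admission threshold. Our accounting of slot time follows the sample-path approach to Little's law (Stidham 1974) and the classical argument from the last empty time (Loynes 1962). The final cost function has the form of the economic order quantity problem (Harris 1913).

## 2. A Model of Offers and Enrollment

We first recall the primitives of ZLV and then introduce the rate that drives both theorems.

### 2.1. Slots, Requests, and Offers

*Slots.* A classroom has $K\ge1$ slots. Enrolled children stay for independent exponential times with mean $1/\delta$.

*Requests.* Families join the list in a Poisson stream of rate $\lambda>0$. After waiting $w$, a family is *active* with probability

$$
p(w)=p_0e^{-\theta w},\qquad p_0\in(0,1],\quad\theta\ge0,
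$$

and is otherwise a *phantom*. The center cannot see which.

*Offers.* Whenever a slot is free and the list is nonempty, a randomly chosen family is taken off the list and offered the slot. Replies take independent exponential times with mean $1/\gamma$, during which the slot is held. Active families accept and phantoms decline.

### 2.2. The Clearance Rate

Suppose a fraction $\alpha$ of offers is accepted. On average, an offer uses $1/\gamma$ units of slot time for the reply and $\alpha/\delta$ for enrollment. This suggests the *clearance rate*

$$
\mu(\alpha):=\frac{K}{1/\gamma+\alpha/\delta}, \tag{1}
$$

which Lemma 1 justifies. The function $\mu$ strictly decreases from $\mu(0)=K\gamma$, while the enrollment rate $\alpha\mu(\alpha)$ strictly increases. Its reciprocal is linear, so

$$
\frac{\lambda}{\mu(\alpha)}-1=\rho\,(\alpha-\bar\alpha),
\qquad\text{where}\quad
\rho:=\frac{\lambda}{K\delta},\quad
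\bar\alpha:=\frac{\delta(K\gamma-\lambda)}{\lambda\gamma}. \tag{2}
$$

In particular, $\mu(\alpha)>\lambda$ exactly when $\alpha<\bar\alpha$.

**An Illustrative Example.** We use ZLV's infant classroom throughout. With time in months, $K=10$, $\delta=1/12$, $\gamma=4$, $\lambda=4.85$, $p_0=0.38$, and $\theta=0.075$. Thus $\mu(\alpha)=40/(1+48\alpha)$, $\rho=5.82$, and $\bar\alpha\approx0.151$.

## 3. The Phantom Paradox Without Verification

In this section, offers are the only way off the list. Following ZLV, the wait $w$ is modeled as exponential with mean

$$
\mathbb W(\alpha):=\frac1{(\mu(\alpha)-\lambda)^+},
$$

and as infinite when the denominator is zero.

### 3.1. Vacancies Alongside Long Waits

**Lemma 1 (Slot Time).** *Suppose the classroom starts empty and the long-run fraction of accepted offers is almost surely $\alpha\in[0,1]$.*

*(i) If the list is never empty, offers are made at long-run rate $\mu(\alpha)$.*

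*(ii) If requests arrive at rate $\lambda$, offers are made at long-run rate $\min\{\lambda,\mu(\alpha)\}$, and the long-run fraction of occupied slots is*

$$
U(\alpha)=\min\left\{\frac{\lambda\alpha}{K\delta},\ \frac{\alpha\gamma}{\alpha\gamma+\delta}\right\}. \tag{3}
$$

The lemma requires no independence among acceptance decisions, so it covers constant and wait-dependent acceptance together. The constant case is ZLV's Proposition 1.

**Proposition 1 (Phantom Paradox).** *Suppose $p(w)\equiv p$. The mean number of empty slots is*

$$
K(1-U(p))=\max\left\{K-\frac{\lambda p}{\delta},\ \frac{K\delta}{p\gamma+\delta}\right\}\ge\frac{K\delta}{p\gamma+\delta}>0,
$$

*and $\mathbb W(p)\ge1/\mu(p)$. As $\lambda$ increases, the wait grows without bound, while the lower bound on empty slots is unchanged.*

### 3.2. When Acceptance Depends on the Wait

For $\theta>0$, the *average acceptance probability* is defined by the consistency condition

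$$
\alpha=\mathbb E\bigl[p_0e^{-\theta w}\bigr], \tag{4}
$$

in which the law of $w$ depends on $\alpha$.

**Theorem 1.** *Let $\theta>0$. Equation (4) is equivalent to*

$$
\alpha=\frac{p_0}{1+\theta\,\mathbb W(\alpha)}. \tag{5}
$$

*It has a unique solution $\alpha^*\in[0,1]$, and $\alpha^*<p_0$. If $\lambda\ge K\gamma$, then $\alpha^*=0$ and the wait is infinite. Otherwise the wait is finite and $\alpha^*=\Theta^{-1}(\theta)$, where*

$$
\Theta(\alpha):=\left(\frac{p_0}{\alpha}-1\right)\bigl(\mu(\alpha)-\lambda\bigr),\qquad 0<\alpha<\min\{p_0,\bar\alpha\}.
$$

The function $\Theta$ gives the impatience rate at which $\alpha$ would be the equilibrium. In the example, $\Theta(0.149)\approx0.088$ and $\Theta(0.150)\approx0.043$, so $\alpha^*$ lies between $0.149$ and $0.150$. The inequality $\alpha^*<p_0$ yields ZLV's Proposition 2.

**Proposition 2 (Amplified Paradox).** *If $\theta>0$, then $\mathbb W(\alpha^*)\le\mathbb W(p_0)$ and $U(\alpha^*)<U(p_0)$.*

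## 4. Remedial Policy: Verifying the Waitlist

The center now polls its list at frequency $\nu\ge0$. Each poll removes a phantom with probability $\phi\in(0,1]$ and leaves active families in place. Throughout this section we impose ZLV's assumptions

$$
\theta>0,\qquad \lambda<K\gamma,\qquad \lambda p_0>\frac{K\gamma\delta}{\gamma+\delta}=\mu(1). \tag{6}
$$

Let $Q_a$ and $Q_p$ be the numbers of active and phantom listings. Each listing receives offers at rate $1/W$, so $W$ is the mean time to an offer for a family that stays listed. A *steady state* is a positive triple $(Q_a,Q_p,W)$ that balances the two flows,

$$
\lambda p_0=\Bigl(\theta+\frac1W\Bigr)Q_a,\qquad
\lambda(1-p_0)+\theta Q_a=\Bigl(\phi\nu+\frac1W\Bigr)Q_p, \tag{7}
$$

and keeps all slots either occupied or under offer,

$$
\frac1W\left(\frac{Q_a}{\delta}+\frac{Q_a+Q_p}{\gamma}\right)=K. \tag{8}
$$

Its average acceptance probability is the active share $Q_a/(Q_a+Q_p)$. Its utilization is $U=Q_a/(K\delta W)$.

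### 4.1. The Equilibrium Acceptance Probability

Define

$$
\omega(\alpha):=\frac1\theta\left(\frac{\lambda p_0}{\alpha\mu(\alpha)}-1\right),
\qquad
F(\alpha):=\frac{\rho\,(\alpha-\bar\alpha)}{\phi\,(1-\alpha)\,\omega(\alpha)}. \tag{9}
$$

**Theorem 2.** *Assume (6). For each $\nu\ge0$, the equation*

$$
\frac{\lambda p_0}{1+\theta W}\left(\frac1\delta+\frac1\gamma\right)
+\frac{\lambda(1-p_0+\theta W)}{\gamma\,(1+\theta W)(1+\phi\nu W)}=K \tag{10}
$$

*has a unique solution $W=\mathbb W(\nu)$ in $(0,\infty)$, and the average acceptance probability is uniquely determined as*

$$
\alpha^*(\nu)=\frac{p_0\bigl(1+\phi\nu\,\mathbb W(\nu)\bigr)}{1+(\theta+p_0\phi\nu)\,\mathbb W(\nu)}. \tag{11}
$$

*The function $\mathbb W(\nu)$ is strictly decreasing and $\alpha^*(\nu)$ is strictly increasing, with $\alpha^*(0)=\bar\alpha$ and $\lim_{\nu\to\infty}\alpha^*(\nu)=1$. Explicitly, $F$ is an increasing bijection from $[\bar\alpha,1)$ onto $[0,\infty)$, and*

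$$
\alpha^*(\nu)=F^{-1}(\nu),\qquad \mathbb W(\nu)=\omega(\alpha^*(\nu)).
$$

Everything before the last sentence is ZLV's Theorem 2. The formula for $F$ has a direct meaning. At acceptance probability $\alpha$, offers remove $\mu(\alpha)$ listings per unit time, so verification must remove the other $\lambda-\mu(\alpha)$. Per offer, that excess is the numerator of $F$. The denominator is the number of phantoms that one poll removes, on the same scale. A higher target leaves more listings to remove and fewer phantoms to find, so it requires more frequent polls.

Theorem 1 is not the case $\nu=0$ of Theorem 2. The model of §3 has spare clearance capacity whenever the wait is finite, whereas (8) leaves none. This is why $\alpha^*<\bar\alpha=\alpha^*(0)$ under (6).

**Lemma 2 (Composition and Utilization).** *Assume (6). As $\nu$ increases, $Q_a$ strictly decreases, $Q_p$ strictly decreases to zero, and $U$ strictly increases.*

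### 4.2. The Optimal Verification Frequency

Let $s$, $r$, and $c$ be the positive costs of a wasted offer, an empty slot per unit time, and a verification contact. The center minimizes

$$
\mathrm{TC}(\nu)=\frac{sQ_p}{W}+rK(1-U)+c\,\nu\,(Q_a+Q_p).
$$

Write

$$
V:=s+\frac{r+s\delta}{\gamma},\qquad b:=\frac{c}{\phi\,(1+\delta/\gamma)},\qquad \mu_1:=\mu(1).
$$

**Proposition 3 (Square-Root Rule).** *Assume (6). Total cost has a unique minimizer $\nu^*$, which is positive if and only if $\phi>c/\bigl(V(1-\bar\alpha)\bigr)$. In that case,*

$$
\nu^*=F\left(\frac{K\delta}{m^*}-\frac\delta\gamma\right),
\qquad
m^*=\mu_1+\sqrt{\frac{b\,\mu_1(\lambda-\mu_1)}{V-b}}. \tag{12}
$$

*While it is positive, $\nu^*$ strictly increases in $s$ and $r$ and strictly decreases in $c$.*

The argument of $F$ in (12) is the optimal acceptance probability. Within the range (6), it depends on neither $p_0$ nor $\theta$. These two parameters affect only how often the center must poll to attain it.

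**Numerical Illustration (Example Revisited).** With $\phi=1$, we have $\omega(\alpha)\approx16.155+0.614/\alpha$. Each entry of Table 1 is a direct evaluation of (1) and (9).

*Table 1. The verification frequency needed for a target acceptance probability.*

| Target $\alpha$ | $\bar\alpha$ | 0.33 | 0.57 | 0.78 | 0.93 |
|---|---|---|---|---|---|
| Polls per month, $F(\alpha)$ | 0 | 0.086 | 0.329 | 0.982 | 3.85 |
| List length, $\mu(\alpha)\omega(\alpha)$ | 98 | 43 | 24 | 18 | 15 |

Up to rounding, the columns reproduce ZLV's results for no verification and for annual, quarterly, monthly, and weekly verification. With their costs $s=50$, $r=1200$, and $c=3$, formula (12) gives an optimal acceptance probability of about $0.827$ and $\nu^*\approx1.34$. They report $\nu^*\approx1.3$.

## 5. Concluding Remarks

The verification equilibrium is implicit as a function of the policy, but the policy is explicit as a function of the equilibrium. Working in the second direction reduces the main theorem to the monotonicity of one ratio.

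The argument also shows that exponential patience is inessential. Let $p(w)$ be any continuous function that strictly decreases from $p_0$ to $0$. The active balance becomes $Q_a/W=\lambda G(W)$, where $G(W)=\int_0^\infty p(Wu)e^{-u}\,du$ is continuous and strictly decreases from $p_0$ to $0$. The total flow balance and (8) are unchanged. Under the last two inequalities of (6), Steps 2 and 3 of §B.1 apply with $\omega(\alpha)=G^{-1}(\alpha\mu(\alpha)/\lambda)$. They give the same uniqueness, monotonicity, and endpoint conclusions.

We have not examined how accurately the balance equations describe a classroom with few slots, nor have we revisited ZLV's analysis of mixed-age classrooms.

## Appendix A. Proofs from Section 3

### A.1. Proof of Lemma 1

All limits hold almost surely. Let $N(t)$ be the number of offers made by time $t$. Then $N(t)\to\infty$, and the number of enrollments by time $t$ is $\alpha N(t)+o(N(t))$. Let $B(t)\le Kt$ be the slot time spent on offers and enrollments up to $t$.

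The total $B(t)$ is the sum of all reply times and stays begun by $t$, less the unfinished parts of at most $K$ of them. In an i.i.d. sequence with finite mean, the largest of the first $n$ terms is $o(n)$, so these parts are negligible. The strong law therefore gives $B(t)=N(t)\bigl(1/\gamma+\alpha/\delta+o(1)\bigr)$, and hence

$$
N(t)=\mu(\alpha)B(t)/K+o(t).
$$

*(i)* If the list is never empty, then $B(t)=Kt$.

*(ii)* Offers cannot outnumber requests and $B(t)\le Kt$, so $N(t)\le\min\{\lambda,\mu(\alpha)\}\,t+o(t)$. For the reverse bound, let $\tau$ be the supremum of the times in $[0,t]$ at which the list is empty. All requests made before $\tau$ have received offers, and every slot is in use on $(\tau,t]$. Hence

$$
N(t)=\lambda\tau+\mu(\alpha)(t-\tau)+o(t)\ge\min\{\lambda,\mu(\alpha)\}\,t+o(t).
$$

The occupied part of $B(t)$ is $\alpha N(t)/\delta+o(t)$. Dividing by $Kt$ gives (3). ∎

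### A.2. Proof of Proposition 1

Offers are accepted independently with probability $p$, so $\alpha=p$ by the strong law. The vacancy formula is (3). The claims about the wait follow from $\mathbb W(p)=1/(\mu(p)-\lambda)^+$, since $\mu(p)$ does not depend on $\lambda$. ∎

### A.3. Proof of Theorem 1

An exponential variable $w$ with mean $W$ satisfies $\mathbb E e^{-\theta w}=1/(1+\theta W)$, and both sides vanish for an infinite wait. So (4) and (5) are the same equation, namely

$$
\theta\alpha=(p_0-\alpha)\,(\mu(\alpha)-\lambda)^+ .
$$

If $\lambda\ge K\gamma=\mu(0)$, the right side is identically zero. The only solution is then $\alpha=0$, and the wait is infinite.

Otherwise $\alpha=0$ is not a solution, so both factors on the right must be positive. This means that $0<\alpha<\min\{p_0,\bar\alpha\}$, where the wait is finite and the equation reads $\theta=\Theta(\alpha)$. On this interval, $\Theta$ is a product of two positive, continuous, strictly decreasing functions, and it runs from $\infty$ to $0$. It therefore takes the value $\theta$ exactly once. ∎

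### A.4. Proof of Proposition 2

The wait $\mathbb W(\alpha)$ is nondecreasing in $\alpha$, and both terms in (3) are strictly increasing. Apply $\alpha^*<p_0$. ∎

## Appendix B. Proofs from Section 4

### B.1. Proof of Theorem 2

**Step 1: The statement concerns steady states.** For each $W>0$, the linear system (7) has the unique, positive solution

$$
Q_a=\frac{\lambda p_0W}{1+\theta W},\qquad
Q_p=\frac{\lambda W(1-p_0+\theta W)}{(1+\theta W)(1+\phi\nu W)}.
$$

With these values, (8) is (10), and the active share is the right side of (11). Thus the positive roots of (10) correspond one-to-one to steady states.

**Step 2: Solve for $\nu$.** Every positive triple can be written uniquely as $Q_a=\alpha mW$, $Q_p=(1-\alpha)mW$, with active share $\alpha\in(0,1)$ and offer rate $m>0$. Equation (8), the first equation of (7), and the sum of the two equations of (7) become

$$
m=\mu(\alpha),\qquad
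\lambda p_0=\alpha m\,(1+\theta W),\qquad
\lambda=m\bigl(1+\phi\nu(1-\alpha)W\bigr). \tag{13}
$$

Given the first, the second says that $W=\omega(\alpha)$. Since $\alpha\mu(\alpha)$ is strictly increasing, $\omega$ is strictly decreasing, and $\omega(\alpha)\ge\omega(1)>0$ by (6). By (2), the third equation then says that $\nu=F(\alpha)$. Steady states therefore correspond one-to-one to the solutions $\alpha\in(0,1)$ of $F(\alpha)=\nu$.

**Step 3: Read off the conclusions.** By (6), $\mu(1)<\lambda<\mu(0)$, so $0<\bar\alpha<1$. Below $\bar\alpha$, the function $F$ is negative. On $[\bar\alpha,1)$, its numerator strictly increases from zero, and its denominator is positive and decreases to zero. Hence $F$ is a continuous, strictly increasing bijection from $[\bar\alpha,1)$ onto $[0,\infty)$.

Each $\nu\ge0$ thus has exactly one steady state. Its active share $\alpha^*(\nu)=F^{-1}(\nu)$ strictly increases from $\bar\alpha$ toward $1$, and $\mathbb W(\nu)=\omega(\alpha^*(\nu))$ is positive, finite, and strictly decreasing. ∎

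### B.2. Proof of Lemma 2

By (13),

$$
Q_a=\frac{\lambda p_0-\alpha\mu(\alpha)}{\theta},\qquad
Q_p=\frac{1-\alpha}{\alpha}\,Q_a,\qquad
U=\frac{\alpha\mu(\alpha)}{K\delta}.
$$

The claims follow because $\alpha=\alpha^*(\nu)$ strictly increases toward $1$ and $\alpha\mu(\alpha)$ is strictly increasing. ∎

### B.3. Proof of Proposition 3

Put $z:=m-\mu_1$ and $L:=\lambda-\mu_1$. By Theorem 2, the map $\nu\mapsto z$ is a decreasing bijection from $[0,\infty)$ onto $(0,L]$ that does not involve the costs.

The identity $\alpha m/\delta+m/\gamma=K$ and the last equation of (13) give

$$
K(1-U)=\frac m\gamma,\qquad
\frac{Q_p}{W}=(1-\alpha)m=\Bigl(1+\frac\delta\gamma\Bigr)z,\qquad
\nu(Q_a+Q_p)=\frac{\lambda-m}{\phi(1-\alpha)}.
$$

By the second identity, the verification cost equals $b(L-z)(z+\mu_1)/z$. Adding the three costs yields

$$
\mathrm{TC}=\text{constant}+(V-b)\,z+\frac{b\,\mu_1L}{z}.
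$$

This function is strictly convex and diverges as $z\downarrow0$, so it has a unique minimizer on $(0,L]$. The minimizer lies below $L$, which means $\nu^*>0$, exactly when the slope at $L$ is positive, that is, when $V>b\lambda/L$.

At $\nu=0$, the second identity reads $(1-\bar\alpha)\lambda=(1+\delta/\gamma)L$. Therefore $b\lambda/L=c/\bigl(\phi(1-\bar\alpha)\bigr)$, which gives the stated threshold.

Above the threshold, $V>b$ and the minimizer is $z^*=\sqrt{b\mu_1L/(V-b)}$. Solving $\mu(\alpha)=\mu_1+z^*$ for $\alpha$ gives (12). Finally, $z^*$ strictly decreases in $V/b$, which strictly increases in $s$ and $r$ and strictly decreases in $c$. ∎
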